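\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\title{\bf A short stability proof for a dynamical system solving absolute value equations over second-order cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Chen, Yu, Han and Ma proved a stability theorem for an inverse-free dynamical system that solves $Ax-|x|=b$ over a second-order cone when $\|A^{-1}\|\le1$. A short, self-contained proof is given. It shows from the Cauchy--Schwarz inequality that the distance to each solution never increases, and it needs no complementarity reformulation, residual estimate or Lyapunov theorem. It also settles the case $\|A^{-1}\|=1$: if a solution exists, then every trajectory converges to one, and a solution is asymptotically stable exactly when it is unique.
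\end{quote}

\section{Introduction}\label{sec:intro}
Write a vector of $\R^n$ as $x=(x_1,x_2)\in\R\times\R^{n-1}$. The \emph{second-order cone} (SOC) and its \emph{Jordan product} are
$$
\K^n=\{x:\|x_2\|\le x_1\},\qquad x\circ y=(\langle x,y\rangle,\;y_1x_2+x_1y_2),
$$
and $|x|$ stands for the square root of $x\circ x$ in $\K^n$. For $n=1$ this is the usual absolute value. On a Cartesian product $\K\subset\R^n$ of SOCs it is taken block by block, and our results cover such products.

Given $A\in\R^{n\times n}$ and $b\in\R^n$, we study the absolute value equations associated with SOC (SOCAVEs)
\begin{equation}\label{eq:socave}
Ax-|x|=b
\end{equation}
through the dynamical system
\begin{equation}\label{eq:ds}
\frac{dx}{dt}=h(x)\doteq\gamma A^\top(b+|x|-Ax),\qquad\gamma>0.
\end{equation}

When all blocks have size one, \eqref{eq:socave} becomes the componentwise equation. Mangasarian and Meyer \cite{mame} showed that it is uniquely solvable if $\|A^{-1}\|<1$, and Chen, Yang, Yu and Han \cite{cyyh} proposed \eqref{eq:ds} to solve it. Hu, Huang and Zhang \cite{hhz} introduced absolute value equations over SOCs, and Miao et al.\ \cite{miao} investigated their solvability. Chen, Yu, Han and Ma \cite{cyhm} then carried \eqref{eq:ds} over to SOCAVEs. Their main result \cite[Theorem~3.5]{cyhm} makes two assertions:
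\begin{itemize}
\item[(I)] for $\|A^{-1}\|\le1$, the equilibrium point of \eqref{eq:ds} is asymptotically stable, provided it exists;
\item[(II)] for $\|A^{-1}\|<1$, there is exactly one equilibrium point, and it is globally asymptotically stable.
\end{itemize}
In (I) the equilibrium point has to be understood as unique, since otherwise the assertion is false (Proposition~\ref{prop:many}). An expanded version of \cite{cyhm} appeared as \cite{cyhm2}; our numbering and comments concern the preprint only.

The proof in \cite{cyhm} converts \eqref{eq:socave} into a complementarity problem, a variational inequality and a projection equation. Following He \cite{he}, it derives from these the estimate
\begin{equation}\label{eq:res}
(x-x^*)^\top A^\top r(x)\ge\tfrac12\|r(x)\|^2,\qquad r(x)\doteq Ax-|x|-b,
\end{equation}
for a solution $x^*$, and then applies two Lyapunov theorems. Unique solvability and the Lipschitz continuity of $|\cdot|$ are quoted from other papers. The closest simplification known to us is due to Li et al.\ \cite[Theorem~2.1]{li}, who consider the componentwise equation $Ax-B|x|=c$ with $\sigma_{\min}(A)>\|B\|$. They obtain the analogue of \eqref{eq:res} without complementarity, by subtracting the equation at $x^*$ and using the Lipschitz bound. They also quote unique solvability and a Lyapunov theorem, and they treat neither SOCs nor the borderline case.

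Our goal is to prove (I) and (II) from first principles. We share the starting point of \cite{li}, but we need only the sign of the left side of \eqref{eq:res}. Once this sign is known for every solution, stability and convergence follow directly, with one argument for both $\|A^{-1}\|<1$ and $\|A^{-1}\|=1$. The whole proof consists of Lemma~\ref{lem:abs}, Lemma~\ref{lem:sign} and Theorem~\ref{thm:main}.

Section~\ref{sec:pre} fixes the background, and section~\ref{sec:main} contains the proof. Three examples are worked out in section~\ref{sec:ex}, and section~\ref{sec:con} concludes.

\textbf{Notation.} The Euclidean inner product is $\langle\cdot,\cdot\rangle$. The symbol $\|\cdot\|$ means the Euclidean norm of a vector or the spectral norm of a matrix, and $\sigma_{\min}$ is the smallest singular value. A hypothesis on $\|A^{-1}\|$ includes the nonsingularity of $A$. The solution set of \eqref{eq:socave} is denoted by $S$.

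\section{Preliminaries}\label{sec:pre}
We begin with the usual formula for $|x|$; see, e.g., \cite{flt}. Let $n\ge2$ and choose a unit vector $w$ with $x_2=\|x_2\|w$. For $i=1,2$, put $\lambda_i=x_1+(-1)^i\|x_2\|$ and $e_i=\frac12(1,(-1)^iw)$. Then
\begin{equation}\label{eq:sd}
x=\lambda_1e_1+\lambda_2e_2,\qquad |x|=|\lambda_1|e_1+|\lambda_2|e_2.
\end{equation}
The first identity is the \emph{spectral decomposition} of $x$. The second follows from it because $e_i\in\K^n$, $e_i\circ e_i=e_i$ and $e_1\circ e_2=0$.

Beyond elementary calculus, we use only the theorems of Picard--Lindel\"of and Banach.

\begin{lem}[see \cite{khalil}]\label{lem:text}
Let $g:\R^n\to\R^n$ satisfy $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$.
\begin{itemize}
\item[(a)] For each initial value $x(0)$, the system $dx/dt=g(x)$ has exactly one solution on $[0,\infty)$, called a trajectory.
\item[(b)] If $L<1$, then $g$ has exactly one fixed point.
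\end{itemize}
\end{lem}

\begin{defn}
An \emph{equilibrium point} of $dx/dt=g(x)$ is a zero $x^*$ of $g$. It is \emph{stable} if for each $\epsilon>0$ there is $\delta>0$ such that $\|x(0)-x^*\|<\delta$ implies $\|x(t)-x^*\|<\epsilon$ for all $t\ge0$. A stable point $x^*$ is \emph{asymptotically stable} if all trajectories starting in some neighborhood of $x^*$ tend to it, and \emph{globally asymptotically stable} if all trajectories do.
\end{defn}

\section{The stability of the dynamical system}\label{sec:main}
The cone enters the proof only through the following lemma. The inequality is known \cite{huma,miao}. We prove it by adapting the familiar argument for Hermitian matrices in the Hilbert--Schmidt norm (cf.\ \cite{arya}).

\begin{lem}\label{lem:abs}
For all $x,y\in\R^n$, we have $\big\||x|-|y|\big\|\le\|x-y\|$.
\end{lem}
\begin{proof}
Squared norms add over blocks and the scalar case is clear, so consider one block of size at least two. Write $x=\sum_i\lambda_ie_i$ and $y=\sum_j\mu_jf_j$ as in \eqref{eq:sd}, with unit vectors $w$ and $w'$. Since $\langle e_i,f_j\rangle=\frac14(1\pm\langle w,w'\rangle)\ge0$,
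$$
\langle x,y\rangle=\sum_{i,j}\lambda_i\mu_j\langle e_i,f_j\rangle\le\sum_{i,j}|\lambda_i||\mu_j|\langle e_i,f_j\rangle=\langle|x|,|y|\rangle .
$$
Moreover, $|\cdot|$ preserves norms because $\langle e_1,e_2\rangle=0$. Expanding the squares of both sides gives the claim.
\end{proof}

Thus $h$ is Lipschitz continuous, and by Lemma~\ref{lem:text}(a) the trajectories of \eqref{eq:ds} exist for all $t\ge0$. For nonsingular $A$, the set of equilibrium points is $S$. The next lemma says that, outside $S$, the velocity makes an acute angle with the direction to every solution.

\begin{lem}\label{lem:sign}
Let $\|A^{-1}\|\le1$ and $x^*\in S$. Then $\langle x-x^*,h(x)\rangle\le0$ for all $x\in\R^n$, with equality only if $x\in S$.
\end{lem}
\begin{proof}
Put $u=A(x-x^*)$ and $v=|x|-|x^*|$. Then $Ax-|x|-b=u-v$, and $\|v\|\le\|x-x^*\|\le\|u\|$ by Lemma~\ref{lem:abs} and the hypothesis. The Cauchy--Schwarz inequality gives
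\begin{equation}\label{eq:sign}
\langle x-x^*,h(x)\rangle=\gamma\big(\langle u,v\rangle-\|u\|^2\big)\le0 .
\end{equation}
If equality holds, then $\|u-v\|^2=\|v\|^2-\|u\|^2\le0$, so $x\in S$.
\end{proof}

We can now prove the stability theorem, which contains (I) and (II).

\begin{thm}\label{thm:main}
Let $\|A^{-1}\|\le1$.
\begin{itemize}
\item[(a)] If $S\ne\emptyset$, then every equilibrium point of \eqref{eq:ds} is stable and every trajectory converges to a point of $S$. In particular, a unique equilibrium point is globally asymptotically stable.
\item[(b)] If $\|A^{-1}\|<1$, then \eqref{eq:ds} has exactly one equilibrium point, and it is globally asymptotically stable.
\end{itemize}
\end{thm}
\begin{proof}
(a) Take a trajectory $x(t)$ and any $x^*\in S$, and let $\varphi(t)=\frac12\|x(t)-x^*\|^2$. By Lemma~\ref{lem:sign},
$$
\varphi'(t)=\langle x(t)-x^*,h(x(t))\rangle\le0 .
$$
Hence the distance from $x(t)$ to each point of $S$ is nonincreasing. This gives stability, with $\delta=\epsilon$, and shows that $x(t)$ is bounded.

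Since $\varphi\ge0$ and $\varphi'\le0$, there are times $t_k\to\infty$ with $\varphi'(t_k)\to0$. Passing to a subsequence, we may assume that $x(t_k)\to\bar x$. By continuity $\langle\bar x-x^*,h(\bar x)\rangle=0$, so $\bar x\in S$ by Lemma~\ref{lem:sign}. Therefore $\|x(t)-\bar x\|$ is nonincreasing. It tends to zero along $t_k$, and so $x(t)\to\bar x$.

(b) The points of $S$ are the fixed points of $x\mapsto A^{-1}(|x|+b)$. By Lemma~\ref{lem:abs}, this map has Lipschitz constant $\|A^{-1}\|<1$. So $S$ is a single point by Lemma~\ref{lem:text}(b), and part (a) applies.
\end{proof}

The proof of (I) and (II) is complete. The next statement shows that Theorem~\ref{thm:main} covers every case in which the conclusion of (I) is true.

\begin{prop}\label{prop:many}
Let $\|A^{-1}\|\le1$. Then $S$ is convex. If $S$ has more than one point, no equilibrium point of \eqref{eq:ds} is asymptotically stable.
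\end{prop}
\begin{proof}
Let $p,q\in S$, $0<\theta<1$ and $x=\theta p+(1-\theta)q$. Then
$$
\theta\langle x-p,h(x)\rangle+(1-\theta)\langle x-q,h(x)\rangle=0 .
$$
The two terms cannot both be negative, so $x\in S$ by Lemma~\ref{lem:sign}. If $p\ne q$, there are thus constant trajectories different from $p$ and arbitrarily close to it.
\end{proof}

\begin{rem}
In \cite{cyhm} the system is first written as
$$
\frac{dx}{dt}=\gamma A^\top\{P_{\K}(2x)-(Ax+x-b)\},
$$
where $P_\K$ is the Euclidean projection onto $\K$. This coincides with \eqref{eq:ds}. Indeed, by \eqref{eq:sd} the vectors $p=|x|+x$ and $m=|x|-x$ lie in $\K$ and are orthogonal. For $y\in\K$ we have $\langle y,m\rangle\ge0$ and
$$
\|2x-y\|^2=\|p-y\|^2+2\langle y,m\rangle+\|m\|^2 .
$$
This is smallest at $y=p$, so $P_\K(2x)=|x|+x$.
\end{rem}

\begin{rem}
The argument also yields a rate. Let $\sigma=1/\|A^{-1}\|>1$ and $d=\|x-x^*\|$. In \eqref{eq:sign} we have $\|v\|\le d$ and $\|u\|\ge\sigma d$, so
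$$
\langle u,v\rangle-\|u\|^2\le-\|u\|(\|u\|-d)\le-\sigma(\sigma-1)d^2 .
$$
Thus $\varphi'\le-2\gamma\sigma(\sigma-1)\varphi$, which integrates to
\begin{equation}\label{eq:rate}
\|x(t)-x^*\|\le e^{-\gamma\sigma(\sigma-1)t}\,\|x(0)-x^*\| .
\end{equation}
\end{rem}

\begin{rem}
Although \eqref{eq:res} was not used, it can be recovered from the identity $2\langle u,u-v\rangle-\|u-v\|^2=\|u\|^2-\|v\|^2$, which is the computation made in \cite{li}. The passage from a cluster point to a limit in Theorem~\ref{thm:main}(a) is the classical Fej\'er monotonicity argument \cite[Chapter~5]{baco}; Bo\c{t} and Csetnek \cite{bocs} give a related analysis in continuous time. The contraction argument in part (b) is standard as well.
\end{rem}

\section{Examples}\label{sec:ex}
The following examples can be checked by hand. The data of the last two come from \cite[Examples~4.2 and~4.3]{cyhm}, and both have $\|A^{-1}\|=1$.

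\begin{exam}
Let $A=\sigma I$ with $\sigma>1$ and let $b=0$, so that $x^*=0$. For $x(0)\in\K$ the trajectory is $x(t)=e^{-\gamma\sigma(\sigma-1)t}x(0)$. Hence \eqref{eq:rate} is sharp.
\end{exam}

\begin{exam}
Let $\K=\K^2$, $A=\operatorname{diag}(1,-1)$ and $b=0$. The trajectory from $(\alpha,\beta)\in\K^2$ is $(\alpha,\beta e^{-2\gamma t})$. Each $(\alpha,0)$ with $\alpha\ge0$ is an equilibrium point, and it is stable but not asymptotically stable. So the situation of Proposition~\ref{prop:many} does occur. The proof of (I) in \cite{cyhm} uses uniqueness at the step where $r(x)\ne0$ is asserted for all $x\ne x^*$.
\end{exam}

\begin{exam}
Keep $\K$ and $A$ from the previous example, and let $b=(-1,-1)^\top$. On the open set $x_2>|x_1|$ we have $|x|=(x_2,x_1)$, and \eqref{eq:socave} reads $x_1-x_2=-1$, $x_1+x_2=1$. Thus $(0,1)$ is an isolated point of the convex set $S$, and hence its only point. By Theorem~\ref{thm:main}(a) it is globally asymptotically stable. This proves the behavior seen in the simulations of \cite{cyhm}, for which (I) gives only a local conclusion.
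\end{exam}

\section{Brief conclusion}\label{sec:con}
The stability theorem of \cite{cyhm} rests on the two inequalities
$$
\big\||x|-|x^*|\big\|\le\|x-x^*\|\le\|A(x-x^*)\| .
$$
They make the distance to every solution nonincreasing along \eqref{eq:ds}. The same short argument gives convergence from every initial point whenever $\|A^{-1}\|\le1$ and a solution exists, together with a sharp exponential rate when $\|A^{-1}\|<1$.

\end{document}
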